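# The $L_2$ Rate of Convergence for Hazard Regression from the Uncensored Observations Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the conditional log-hazard function of a survival time is a specified sum of $p$-smooth functions of at most $d$ variables, where $p\ge1$. Only the uncensored observations are available; the number, covariates and follow-up times of the other individuals are unknown. If the conditional censoring distribution is known, almost every hazard is identifiable in every model except the saturated one. If it is unknown but independent of the covariates, there is exactly one further exception, the proportional hazards model with unrestricted relative risk. Near almost every hazard in the remaining models, and under boundedness conditions on the covariate and censoring distributions, the log hazard ratios have the complete-data minimax rate $n^{-p/(2p+d)}$. So does the log-hazard when the censoring distribution is known. When it is unknown and $2p(p-1)\ge d$, the local minimax rate for the log-hazard is $n^{-p/(2p+\max(d,3))}$.

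KEY WORDS: ANOVA decomposition; Identifiability; Pairwise likelihood; Right truncation.

## 1. Introduction

Consider a survival time $T$ and a censoring time $C$ that are independent given a vector $\mathbf X$ of $M$ covariates. Put $Y=\min(T,C)$ and $\delta=\mathrm{ind}(T\le C)$, and let $\alpha=\log\lambda$ be the conditional log-hazard function of $T$. Kooperberg, Stone and Truong (1995), hereafter KST, studied models in which $\alpha$ is a specified sum of functions of at most $d$ of the variables $t,x_1,\dots,x_M$. Their leading example is
$$\alpha(t|\mathbf x)=\alpha_0(t)+\alpha_1(x_1)+\alpha_2(x_2)+\alpha_{01}(t,x_1)+\alpha_{02}(t,x_2)+\alpha_{12}(x_1,x_2).\tag{1.1}$$
For smoothness $p>d/2$ they obtained the $L_2$ rate $n^{-p/(2p+d)}$.

In KST, the sample inner product and the definition of an identifiable spline space involve only the uncensored observations. The censored ones enter through the exposure term of the likelihood. We ask whether they are needed at all. Suppose that $(T,\mathbf X)$ is recorded only when $\delta=1$, as in a file of death certificates, and that nothing is recorded about the other individuals, not even their number.

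A hazard is a ratio of occurrences to exposure, and we have kept only the occurrences. Without a model, the hazard cannot be recovered. However, the conditional log-density of $T$ is
$$\alpha(t|\mathbf x)-\int_0^t e^{\alpha(s|\mathbf x)}\,ds,$$
and the second term typically contains interactions that the model excludes from the first. They arise because individuals at high risk are removed early. We show that they suffice to determine the hazard.

The table summarizes the results. They assume that the model is correct, that $p\ge1$, and that the boundedness requirements of Condition 1 below hold. The rates are minimax in a neighborhood of almost every hazard.

| | Censoring law known | Censoring law unknown, independent of $\mathbf X$ |
|---|---|---|
| Models that fail | saturated | saturated; $\alpha_0(t)+\alpha_1(\mathbf x)$ |
| Rate for log hazard ratios | $n^{-p/(2p+d)}$ | $n^{-p/(2p+d)}$ |
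| Rate for the log-hazard | $n^{-p/(2p+d)}$ | $n^{-p/(2p+\max(d,3))}$, if $2p(p-1)\ge d$ |

In particular, model (1.1) is covered. For the generalized additive model we also determine exactly which hazards are identifiable.

Section 2.1 fixes the notation, Section 2.2 treats identifiability, and Sections 2.3 and 2.4 give the estimates and their rates. Related work is discussed in Section 2.5. The proofs are in Section 3.

## 2. Statement of Results

### 2.1. Preliminaries

Time ranges over $[0,1]$ and $\mathbf X$ over $\mathcal X=[0,1]^M$. The index $0$ stands for time. Let $\mathcal S$ be a collection of subsets of $\{0,\dots,M\}$ that contains all singletons and is closed under taking subsets, and put $d=\max_{s\in\mathcal S}\#(s)$. Let $H$ consist of the continuous functions $\sum_{s\in\mathcal S}a_s$, where $a_s$ involves only the variables in $s$. We assume throughout that $\alpha\in H$.

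The model is *saturated* if $\{0,\dots,M\}\in\mathcal S$. It is the *unrestricted proportional hazards model* if the maximal members of $\mathcal S$ are $\{0\}$ and $\{1,\dots,M\}$.

The symbol $\|\cdot\|$ denotes the $L_2$ norm for Lebesgue measure, and $\|\cdot\|_\infty$ the supremum norm. For $p\ge1$, let $m$ be the largest integer less than $p$. Let $\|a\|_{(p)}$ be the largest of the supremum norms of the derivatives of $a$ of order at most $m$ and the Hölder constants, with exponent $p-m$, of those of order $m$. Call $a$ *$p$-smooth* if this norm is finite, and set $H^p(B)=\{a\in H:\|a\|_{(p)}\le B\}$.

The components of the ANOVA decomposition for Lebesgue measure are orthogonal and are obtained by integrating out variables. They therefore inherit continuity and smoothness, and a continuous function in the $L_2$ closure of $H$ belongs to $H$.

Put $\mathcal L=\{r\subset\{1,\dots,M\}:r\cup\{0\}\in\mathcal S\}$. Let $V\subset L_2(\mathcal X)$ be the closed space of sums of functions of $\mathbf x_r$, $r\in\mathcal L$. Writing $a_t=a(t|\cdot)$, we have $a_t-a_{t'}\in V$ for $a\in H$.

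For $a\in H$, set
$$\lambda_a=e^a,\qquad \Lambda_a(t|\mathbf x)=\int_0^t\lambda_a(s|\mathbf x)\,ds,\qquad \bar F_a=e^{-\Lambda_a},\qquad f_a=\lambda_a\bar F_a,\qquad \ell_a=\log f_a .$$
The subscript is omitted when $a=\alpha$. Set $\bar F_C(t|\mathbf x)=P(C\ge t|\mathbf X=\mathbf x)$.

**Condition 1.** *For a constant $B_0$, the density $f_{\mathbf X}$ lies between $1/B_0$ and $B_0$, $P(C\le1)=1$, and $P(C=1|\mathbf X)\ge1/B_0$.*

This condition is always in force. No smoothness is required of $f_{\mathbf X}$ or $\bar F_C$. The data are $n$ independent pairs $(Y_i,\mathbf X_i)$ from the distribution of $(Y,\mathbf X)$ given $\delta=1$, which has density
$$q(t,\mathbf x)=\bar F_C(t|\mathbf x)f(t|\mathbf x)f_{\mathbf X}(\mathbf x)/P(\delta=1).\tag{2.1}$$

Some restriction on the censoring is necessary, since $q$ is unchanged when $\lambda$ and $\bar F_C$ are replaced by $\lambda/2$ and $\bar F_Ce^{-\Lambda/2}$. We consider two cases. In both, $f_{\mathbf X}$ and $P(\delta=1)$ are unknown.

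- **Case I.** The function $\bar F_C(t|\mathbf x)$ is known.
- **Case II.** It is unknown but does not depend on $\mathbf x$.

The positive results for Case I also apply to right-truncated data, in which $C$ is recorded for each failure and may depend on $\mathbf X$ in an unknown way. It suffices to keep the failures with $C=1$.

### 2.2. Identifiability

We call $\alpha$ *identifiable* if no other member of $H$ produces the same $q$ with an admissible covariate density and censoring law. If $\alpha+u$ does produce the same $q$, then by (2.1)
$$\ell_{\alpha+u}-\ell_\alpha=c(t)+h(\mathbf x),\tag{2.2}$$
with $c=0$ in Case I. The linearization of this equation is
$$u(t|\mathbf x)-\int_0^t(\lambda u)(s|\mathbf x)\,ds=c(t)+h(\mathbf x).\tag{2.3}$$
Since the left sides are continuous, $c$ and $h$ can be taken to be continuous.

Let $r\subset\{1,\dots,M\}$ and $\mathbf x,\mathbf x'\in\mathcal X$. The *$r$-box* spanned by $\mathbf x$ and $\mathbf x'$ has a vertex for each $\nu\in\{0,1\}^r$, obtained from $\mathbf x$ by replacing $x_j$ with $x_j'$ when $\nu_j=1$. A subscript $\nu$ denotes evaluation at this vertex. A vertex is *even* or *odd* according to the parity of $|\nu|=\sum_j\nu_j$.

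**Condition 2.** *For every $\mathbf x$ there are $r\notin\mathcal L$ and $\mathbf x'$ such that the products $\prod_{\nu\in A}\bar F_\nu$, where $A$ ranges over all sets of vertices of the $r$-box, are linearly independent functions of $t$.*

**Condition 3.** *$\lambda_t\notin V$ for every $t\in[0,1]$.*

**Condition 4.** *Neither (2.2) nor (2.3) has a nonzero solution $u\in H$, whatever $c$ and $h$ may be.*

A Lipschitz function $\alpha\in H$ is *regular in Case I* if it satisfies Condition 2, and *regular in Case II* if it satisfies Conditions 2–4. Condition 4 contains identifiability, so the main task is to show that it holds.

We say that a property holds for *almost every* $\alpha$ if there is a finite-dimensional space $\mathcal W\subset H$ of infinitely differentiable functions such that, for every Lipschitz $a\in H$, the property holds at $a+w$ for Lebesgue-almost every $w\in\mathcal W$. Such a property holds on a dense subset of the $p$-smooth members of $H$, for every $p\ge1$.

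**Theorem 1.**

*(i) In either case, a regular $\alpha$ is identifiable.*

*(ii) If the model is not saturated, almost every $\alpha$ is regular in Case I. If it is neither saturated nor the unrestricted proportional hazards model, almost every $\alpha$ is regular in Case II.*

*(iii) In the saturated model no $\alpha$ is identifiable in either case. In the unrestricted proportional hazards model no $\alpha$ is identifiable in Case II.*

When $\alpha$ is identifiable and $P(C>0)=1$, formula (2.1) also determines $f_{\mathbf X}$, $\bar F_C$ and $P(\delta=1)$. The uncensored observations then determine the whole distribution of $(Y,\delta,\mathbf X)$.

**Corollary 1.** *Suppose $\bar F_C$ is unknown and depends on $\mathbf x$ only through $\mathbf x_r$, where $r\ne\{1,\dots,M\}$. If the model obtained by deleting the covariates in $r$ is neither saturated nor the unrestricted proportional hazards model, then almost every $\alpha$ is identifiable.*

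**Theorem 2.** *Consider the additive model $\alpha=\alpha_0(t)+\sum_{j=1}^M\alpha_j(x_j)$. Suppose $\alpha$ is Lipschitz and exactly $k$ of $\alpha_1,\dots,\alpha_M$ are nonconstant. Then regularity and identifiability are each equivalent to $k\ge1$ in Case I, and to $k\ge2$ in Case II.*

### 2.3. Conditional Likelihood Estimation

Fix $p\ge1$ and $B>0$, and put $\varepsilon_n=n^{-p/(2p+d)}$. Let $G_n\subset H^p(B)$ be a smallest $\varepsilon_n$-net of $H^p(B)$ in the supremum norm.

In Case I, let $\hat\alpha$ minimize over $b\in G_n$ the sum of the terms
$$-\ell_b(Y_i|\mathbf X_i)+\log\int_0^1\bar F_C(t|\mathbf X_i)f_b(t|\mathbf X_i)\,dt .$$
In Case II, arrange the observations in disjoint pairs and let $\hat\alpha$ minimize the sum of the terms $\log(1+e^{-D_b})$, where for the pair $(i,j)$
$$D_b=\ell_b(Y_i|\mathbf X_i)+\ell_b(Y_j|\mathbf X_j)-\ell_b(Y_i|\mathbf X_j)-\ell_b(Y_j|\mathbf X_i).$$

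In Case II we also define an estimate $\tilde\alpha$ with a corrected baseline. Put $d^*=\max(d,3)$ and $J=\lceil n^{1/(2p+d^*)}\rceil$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$ with midpoints $t_j$. Let $V_n\subset V$ be spanned by the tensor products, in the variables of a set $r\in\mathcal L$, of piecewise polynomials of degree $m$ on $K_n=\lceil J^{1+1/p}\rceil$ equal intervals.

Split the sample into thirds and compute $\hat\alpha$ from the first. The remaining observations receive the weights $W_i=1/f_{\hat\alpha}(Y_i|\mathbf X_i)$.

1. In the second third, fit $\lambda_{\hat\alpha}(t_j|\mathbf X_i)$ by weighted least squares in $V_n$. Call the fit $\hat v_j$, and set $\psi_j=\lambda_{\hat\alpha}(t_j|\cdot)-\hat v_j$.
2. In the last third, regress $\psi_j(\mathbf X_i)$ on $Y_i$ for $Y_i\in I_j$, using weighted least squares and a polynomial $\hat P_j$ of degree $m+1$. Let $\hat\kappa_j(t)$ be the weighted covariance of $\psi_j(\mathbf X_i)$ and $\lambda_{\hat\alpha}(t|\mathbf X_i)$ over this entire third.
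3. For $t\in I_j$, let $\hat s(t)$ be $1-\hat P_j'(t)/\hat\kappa_j(t)$ truncated to $[e^{-2B},e^{2B}]$, or $1$ if this is undefined. Set $\tilde\alpha=\hat\alpha+\log\hat s$.

### 2.4. Rates of Convergence

Write $Q_xa=a-\int a\,d\mathbf x$ and $Q_ta=a-\int a\,dt$. The function $Q_x\alpha$ carries the same information as the log hazard ratios $\alpha(t|\mathbf x)-\alpha(t|\mathbf x')$.

For $\alpha^\circ\in H$ and $\zeta>0$, let $\mathcal P(\alpha^\circ,\zeta)$ consist of the distributions, in the case under consideration, that satisfy Condition 1 with a fixed $B_0$ and have $\|\alpha-\alpha^\circ\|_{(p)}\le\zeta$.

**Theorem 3.** *Let $p\ge1$, and let $\alpha^\circ$ be regular with $\|\alpha^\circ\|_{(p)}<B$. There is a $\zeta>0$ such that the following hold uniformly over $\mathcal P(\alpha^\circ,\zeta)$.*

*(i) In Case I, $\|\hat\alpha-\alpha\|=O_P(n^{-p/(2p+d)})$.*

*(ii) In Case II, $\|Q_x\hat\alpha-Q_x\alpha\|=O_P(n^{-p/(2p+d)})$.*

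*(iii) In Case II, if $2p(p-1)\ge d$, then $\|\tilde\alpha-\alpha\|=O_P(n^{-p/(2p+d^*)})$.*

The requirement in (iii) is met when $p\ge2$ and $p>d/2$.

**Theorem 4.** *Let $p\ge1$, $\zeta>0$ and $B_0\ge3$, and let $\alpha^\circ\in H$ be $p$-smooth. None of the three rates in Theorem 3 can be improved over $\mathcal P(\alpha^\circ,\zeta)$. That is, there is a $\kappa>0$ such that, for large $n$, every estimate has error at least $\kappa$ times the stated rate with probability at least $\kappa$, under some member of this class.*

Thus, under the assumptions of Theorem 3(iii), discarding the censored observations does not change the rate when $d\ge3$. When $d\le2$ it slows the rate for the baseline only. The reason is that a rapid oscillation of the baseline hazard can be offset by the censoring law, so that only its integral remains visible.

These results have limitations. Unlike those of KST, they require the model to be correct, since all information about the exposure comes from the model. The constants depend on $\alpha^\circ$ and can be large. The estimate $\hat\alpha$ serves to establish rates and is not offered as an algorithm. When $2p(p-1)<d$, we have not shown that the rate in (iii) is attained.

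### 2.5. Other Related Work

The theory in KST was extended by Huang and Stone (1998) to time-dependent covariates, and by Huang, Kooperberg, Stone and Truong (2000) to partial likelihood. These papers use the full risk sets.

For right-truncated data, Lagakos, Barraj and De Gruttola (1988) explained that the distribution function is nonparametrically identifiable only up to a factor. The closest precedent for Case I is Finkelstein, Moore and Schoenfeld (1993). They fitted Cox's model to such data by conditional likelihood and observed that a nonzero regression coefficient can determine this factor. Later work on the Cox model under truncation includes Vakulenko-Lagun, Mandel and Betensky (2020) and Rennert and Xie (2018). In these papers the covariate effects are finite-dimensional and the truncation times are recorded. We know of no earlier classification of ANOVA hazard models, or minimax rates, for the uncensored observations alone, and of no earlier treatment of Case II.

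Several of our tools are borrowed. The pairwise likelihood is due to Kalbfleisch (1978) and Liang and Qin (2000); Chan (2013) used it to remove truncation from proportional likelihood ratio models. The use of covariate variation to reveal selective depletion goes back to Elbers and Ridder (1982). Our meaning of "almost every" is a finite-dimensional form of prevalence (Hunt, Sauer and Yorke, 1992). The construction of $\psi_j$ follows the partialling-out idea of Robinson (1988).

## 3. Proofs

We write $A\lesssim A'$ when $A$ is at most a constant times $A'$. For a box, set $\Delta a=\sum_\nu(-1)^{|\nu|}a_\nu$, and let $\bar F_{\rm even}$ and $\bar F_{\rm odd}$ be the products of $\bar F_\nu$ over the even and odd vertices. If the box is an $r$-box with $r\notin\mathcal L$, then $\Delta$ annihilates the continuous members of $V$.

### 3.1. Proof of Theorem 1

Suppose $u\in H$ solves (2.2). Put $b=\alpha+u$, $\gamma=e^c$, $\eta=e^h$ and $\Phi=\int_0^t\gamma f$. Then $f_b=\gamma\eta f$ and $\bar F_b=1-\eta\Phi$. The function $\Lambda_b-\Lambda=u-c-h$ vanishes at $t=0$, so it belongs to $V$ for each $t$. On every $r$-box with $r\notin\mathcal L$ we therefore have
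$$\bar F_{\rm odd}\prod_{\nu\ \rm even}(1-\eta_\nu\Phi_\nu)=\bar F_{\rm even}\prod_{\nu\ \rm odd}(1-\eta_\nu\Phi_\nu).\tag{3.1}$$
Differentiating $\Delta(\Lambda_b-\Lambda)=0$ gives
$$\gamma\,\Delta\Big(\frac{\eta f}{1-\eta\Phi}\Big)=\Delta\lambda.\tag{3.2}$$

Suppose instead that $u$ solves (2.3). Then $y=u-c$ satisfies $\partial_ty=\lambda(y+c)$ and $y_0=h$. Hence $y=(h+\Phi)/\bar F$, where now $\Phi=\int_0^tcf$. Since $y_t-h\in V$, on the same boxes
$$\Delta\big((h+\Phi)/\bar F\big)=\Delta h\qquad\text{and}\qquad\Delta\big(\lambda(y+c)\big)=0.\tag{3.3}$$

**Lemma 1.** *Under Condition 2, a solution $u\in H$ of (2.2) or (2.3) with constant $c$ is zero.*

*Proof.* We may take $c=0$. Fix $\mathbf x$ and the box supplied by Condition 2.

In (3.1), $1-\eta\Phi=1-\eta+\eta\bar F$. Both sides are multilinear in the $\bar F_\nu$, so (3.1) holds as a polynomial identity. Setting the variable belonging to the vertex $\mathbf x$ equal to zero gives $\eta(\mathbf x)=1$. Thus $f_b=f$ and $u=0$.

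In (3.3), $\Phi=0$. The functions $1$ and $1/\bar F_\nu$ are linearly independent, as is seen on multiplying by $\prod_\nu\bar F_\nu$. Hence $h(\mathbf x)=0$, and so $u=0$. $\square$

Part (i) follows from Lemma 1 in Case I and from Condition 4 in Case II.

For (iii), consider first the saturated model. The density $f/2$ on $[0,1]$ has a continuous log-hazard different from $\alpha$, and it gives the same $q$. Next let $\lambda=\lambda_0(t)\rho(\mathbf x)$ and $0<\beta<\min\rho$. The hazard $\lambda_0(\rho-\beta)$ has density $f\,(1-\beta/\rho)e^{\beta\Lambda_0}$, where $\Lambda_0=\int_0^t\lambda_0$. It gives the same $q$ when $\bar F_C$ is replaced by $\bar F_Ce^{-\beta\Lambda_0}$ and $f_{\mathbf X}$ by a multiple of $f_{\mathbf X}/(1-\beta/\rho)$.

Part (ii) requires two more lemmas.

**Lemma 2.** *Let $U\subset\mathbb R^l$. For $1\le k\le l+1$, let $F_k(y,\theta_k)$ be defined for $y\in U$ and $\theta_k\in\mathbb R^{n_k}$. Suppose that $F_k(y,\cdot)$ is real analytic and not identically zero for each $y$, and that $F_k$ and all its $\theta_k$-derivatives are locally Lipschitz in $(y,\theta_k)$. Then, for almost every $(\theta_1,\dots,\theta_{l+1})$, the equations $F_k(y,\theta_k)=0$ have no common solution $y\in U$.*

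*Proof.* At each zero of $F_k$ there are a $\theta_k$-derivative $F$ of $F_k$, possibly of order zero, and a coordinate $j$ such that $F=0$ and $\partial_jF\ne0$. Among the points with these two properties, the $j$th coordinate of $\theta_k$ is locally a Lipschitz function of $y$ and the other coordinates, by the mean value theorem. So countably many Lipschitz graphs cover the zeros of $F_k$. The exceptional set is then covered by countably many Lipschitz images of subsets of a Euclidean space of dimension $l+\sum_k(n_k-1)=\sum_kn_k-1$. Hence it is null. $\square$

Given a continuous function $\gamma$ on $[0,1]$ and a box, put $\Phi_\nu=\int_0^t\gamma f_\nu$. Let $\mathcal F_1(\gamma)$ be the family of functions
$$\bar F_{\rm odd}\prod_{\nu\in A}\Phi_\nu\quad(A\text{ a set of even vertices}),\qquad \bar F_{\rm even}\prod_{\nu\in A}\Phi_\nu\quad(A\text{ a set of odd vertices}).$$
Let $\mathcal F_2(\gamma)$ consist of $1$, $\Delta(\Phi/\bar F)$ and the functions $1/\bar F_\nu$. Equation (3.1) makes $\mathcal F_1(e^c)$ linearly dependent, and (3.3) makes $\mathcal F_2(c)$ linearly dependent.

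**Lemma 3.** *Let $\lambda_\nu$, $\nu\in\{0,1\}^M$, be positive continuous functions on $[0,1]$. Give vertex $\nu$ the hazard $e^{\pi(t)+\theta\cdot\nu}\lambda_\nu(t)$.*

*(a) Let $\pi=0$, $N=2^{2^M}$ and $0<t_1<\dots<t_N\le1$. For some $\theta$, the $N\times N$ matrix with entries $\prod_{\nu\in A}\bar F_\nu(t_i)$ is nonsingular.*

*(b) Let $\gamma$ be continuous and nonconstant. For some $\theta$ and some polynomial $\pi$ of degree at most 4, the family $\mathcal F_2(\gamma)$ is linearly independent, and so is $\mathcal F_1(\gamma)$ if $\gamma>0$.*

*Proof.* Take $\theta=\sigma(1,2,\dots,2^{M-1})$ with $\sigma$ large. As $\sigma\to\infty$, the weights $e^{\theta\cdot\nu}$ with $\nu\neq0$ tend to infinity at distinct exponential rates.

(a) Put $\Lambda_\nu=\int_0^t\lambda_\nu$. The determinant is a signed sum, over assignments $A\mapsto t_A$ of the times to the sets, of
$$\exp\Big(-\sum_\nu e^{\theta\cdot\nu}\sum_{A\ni\nu}\Lambda_\nu(t_A)\Big).$$
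Each $\Lambda_\nu$ is strictly increasing. In the dominant terms, therefore, the sets containing the heaviest vertex receive the earlier half of the times. Within each half, those containing the next heaviest vertex receive the earlier half, and so on. Only the order within each pair of sets differing by the vertex $0$ remains free. Up to a common nonzero factor, these terms add up to $\prod_i(e^{-\Lambda_0(t_{2i-1})}-e^{-\Lambda_0(t_{2i})})$, which is nonzero and free of $\sigma$.

(b) Choose $0<t_1<t_2<1$ such that $\gamma_i=\gamma(t_i)$ satisfy $\gamma_1\ne\gamma_2$. Fix $\sigma$ so large that, for $i=1,2$, the numbers $a_{i\nu}=e^{\theta\cdot\nu}\lambda_\nu(t_i)$ have distinct subset sums. Let $\pi(t)=c_k-k(t-t_1)^2(t-t_2)^2$, with $c_k$ chosen so that $\int_0^1e^\pi=2$. As $k\to\infty$, the measure $e^\pi dt$ tends to unit masses at $t_1$ and $t_2$.

Change time to $\tau=\int_0^te^\pi\in[0,2]$. Then $\bar F_\nu$ and $\Phi_\nu$ converge uniformly to the corresponding functions for the hazard $a_{i\nu}$ and the weight $\gamma_i$ on $[i-1,i]$, $i=1,2$. It suffices to prove independence in this limit.

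On $[i-1,i]$ the products of distinct $\bar F_\nu$ are exponentials with distinct exponents, so they are independent. Moreover,
$$\Phi_\nu=\kappa_{i\nu}-\gamma_i\bar F_\nu,\qquad \kappa_{1\nu}=\gamma_1,\qquad\kappa_{2\nu}=\gamma_1+(\gamma_2-\gamma_1)e^{-a_{1\nu}}\ne\kappa_{1\nu}.$$

A linear relation in $\mathcal F_1$ has the form $\bar F_{\rm odd}P_1=\bar F_{\rm even}P_2$, where $P_1$ and $P_2$ are multilinear polynomials in the even and odd $\Phi_\nu$, respectively. On each interval this is a polynomial identity in the $\bar F_\nu$, so $\bar F_{\rm even}$ divides $P_1$. Thus $P_1$ is a constant multiple of $\prod_{\nu\ \rm even}(\kappa_{i\nu}-\Phi_\nu)$ for both $i=1$ and $i=2$. This forces $P_1=0$, and then $P_2=0$.

Consider a relation $\beta_*+\beta\Delta(\Phi/\bar F)+\sum_\nu\beta_\nu/\bar F_\nu=0$ in $\mathcal F_2$. It gives $\beta_\nu+(-1)^{|\nu|}\beta\kappa_{i\nu}=0$ for $i=1,2$. Hence $\beta=0$, and all the coefficients vanish. $\square$

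We now construct $\mathcal W$ for a model that is not saturated. Let $K=2^{M+1}+3$, and choose disjoint closed intervals $O_1,\dots,O_K$ in $[0,1]$, each with two distinct interior points $\xi_k^0,\xi_k^1$. Choose smooth functions $\chi_k^*$ and $\chi_k$ supported in $O_k$, with
$$\chi_k^*(\xi_k^0)=\chi_k^*(\xi_k^1)=\chi_k(\xi_k^1)=1,\qquad\chi_k(\xi_k^0)=0.$$
Let $\mathcal W$ consist of the functions
$$w=\sum_{k=1}^K\Big[\chi_k^*(x_1)\pi_k(t)+\sum_{j=1}^M\theta_{kj}\chi_k(x_j)\Big].$$
If $\mathcal L=\{\emptyset\}$, the $\pi_k$ are constants. Otherwise we relabel the covariates so that $\{0,1\}\in\mathcal S$, and the $\pi_k$ are polynomials of degree at most 4.

On the box $E_k=\{\xi_k^0,\xi_k^1\}^M$ we have $w_\nu=\pi_k+\theta_k\cdot\nu$. Let $\Delta_k$ be the difference operator of this box, and note that $\{1,\dots,M\}\notin\mathcal L$.

Fix a Lipschitz $a\in H$ and put $\alpha=a+w$. The exceptional parameter sets below are projections of $\sigma$-compact sets. They are therefore measurable, and by Fubini's theorem we may hold some parameters fixed.

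*Step 1: Condition 2.* Every $\mathbf x$ has all its coordinates outside at least $M+1$ of the intervals $O_k$. Fix a set of $M+1$ indices, and let $U$ be the set of $\mathbf x$ whose coordinates avoid the corresponding intervals. Fix all parameters except the $\theta_k$ with these indices.

For each such $k$, take the box spanned by $\mathbf x$ and $(\xi_k^1,\dots,\xi_k^1)$. The only free parameter affecting this box is $\theta_k$, which multiplies the hazard at vertex $\nu$ by $e^{\theta_k\cdot\nu}$. Apply Lemma 2 with $y=\mathbf x$ to the determinants in Lemma 3(a). For almost every $w$, each $\mathbf x\in U$ has a box with nonzero determinant. Finitely many sets $U$ cover $\mathcal X$, so the first assertion of (ii) is proved.

*Step 2: Condition 3.* For fixed $t$, the quantity $\Delta_k\lambda(t)$ is a nonzero exponential polynomial in $\theta_k$. Apply Lemma 2 with $y=t$. For almost every choice of the parameters with $k=1,2$,
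$$\boldsymbol\Delta\lambda(t):=(\Delta_1\lambda(t),\Delta_2\lambda(t))\neq0\quad\text{for all }t.\tag{3.4}$$
This implies Condition 3.

*Step 3: Condition 4 when $\mathcal L\ne\{\emptyset\}$.* Fix the parameters with $k=1,2$ so that (3.4) holds, and put $E=E_1\cup E_2$. For a solution of (2.2), equation (3.2) shows that on $E$
$$\partial_t\Phi=\gamma f,\qquad\Phi(0)=0,\qquad\gamma=\frac{|\boldsymbol\Delta\lambda|}{|\boldsymbol\Delta(\eta f/(1-\eta\Phi))|}.$$
This is a system of ordinary differential equations with parameter $\eta\in\mathbb R^E$. Its right side is continuous in $t$ and smooth in $(\Phi,\eta)$ on the open set where $1-\eta\Phi>0$ and the denominator is nonzero.

Let $U$ be the set of $\eta$ for which the solution exists on $[0,1]$ and the resulting function $\gamma_\eta$ is nonconstant. Then $U$ is open in a space of dimension $2^{M+1}$, and $\eta\mapsto\gamma_\eta$ is locally Lipschitz in the supremum norm. The parameters with $k\ge3$ affect neither $U$ nor $\gamma_\eta$.

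For $3\le k\le K$, let $F_k$ be the Gram determinant in $L_2[0,1]$ of $\mathcal F_1(\gamma_\eta)$ on $E_k$. It is analytic in $(\pi_k,\theta_k)$, and it is not identically zero by Lemma 3(b). There are $2^{M+1}+1$ such determinants, and a solution of (2.2) with nonconstant $c$ makes them all vanish. By Lemma 2, there is no such solution for almost every $w$.

For a solution of (2.3), the second equation in (3.3) gives
$$c=-\boldsymbol\Delta(\lambda y)\cdot\boldsymbol\Delta\lambda/|\boldsymbol\Delta\lambda|^2 .$$
So $y$ solves a linear system on $E$, and $c$ is a linear function of the initial value $h\in\mathbb R^E$. The same argument with $\mathcal F_2$ shows that $c$ is constant for almost every $w$. Step 1 and Lemma 1 now give Condition 4.

*Step 4: Condition 4 when $\mathcal L=\{\emptyset\}$ and $\{1,\dots,M\}\notin\mathcal S$.* Here $\lambda=\lambda_0(t)\rho(\mathbf x)$, with $\rho$ nonconstant by Step 2, and $V$ consists of the constants.

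For a solution of (2.2), $\lambda_b-\lambda$ depends on $t$ only. Comparing two points at which $\rho$ differs shows that the baseline of $\lambda_b$ is proportional to $\lambda_0$. Hence $u=\log(1+\beta/\rho)$ for a constant $\beta$. For a solution of (2.3), $\lambda u$ depends on $t$ only. Since $u(t|\mathbf x)-u(t|\mathbf x')$ does not depend on $t$, we get $u=\beta/\rho$.

Consider the polynomial
$$P(\beta)=\beta^{-1}\Big[\prod_{\nu\ \rm even}(1+\beta/\rho_\nu)-\prod_{\nu\ \rm odd}(1+\beta/\rho_\nu)\Big],\qquad P(0)=\Delta(1/\rho).\tag{3.5}$$
A nonzero solution of either equation yields a real number that is a root of $P$ for every box whose operator $\Delta$ annihilates $H$. The boxes $E_1$ and $E_2$ have this property.

Fix $\beta$ and let $\pi_k\to\infty$. On $E_k$, the quantity $e^{\pi_k}P(\beta)$ tends to a nonzero exponential polynomial in $\theta_k$. So Lemma 2 applies with $y=\beta$, and for almost every $w$ the two polynomials have no common root. This completes the proof of Theorem 1. $\square$

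*Proof of Corollary 1.* If $\alpha+u$ gives the same $q$, then $\ell_{\alpha+u}-\ell_\alpha=c(t,\mathbf x_r)+h(\mathbf x)$. For fixed $\mathbf x_r$ this is (2.2) in the smaller model. Use the space $\mathcal W$ of that model. For almost every $w$, Condition 4 holds at all rational $\mathbf x_r$. Then $u$ vanishes there, and hence everywhere by continuity. $\square$

### 3.2. Proof of Theorem 2

Let $k\ge1$ and let $\alpha_j$ be nonconstant. Given $\mathbf x$, take $r=\{j\}$ and $\alpha_j(x_j')\ne\alpha_j(x_j)$. The products in Condition 2 are $1,\bar F,\bar F^a,\bar F^{1+a}$ with $0<a\ne1$, and these are independent. Condition 3 also holds.

If $k\ge2$, take a two-dimensional box on which two of the effects vary. Its operator $\Delta$ annihilates $H$, and $\rho_{00}\rho_{11}=\rho_{01}\rho_{10}$. The polynomial (3.5) is therefore the nonzero constant $\Delta(1/\rho)$, and Condition 4 follows as in Step 4.

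Conversely, the first alternative hazard in the proof of Theorem 1(iii) lies in the additive model when $k=0$, and the second lies in it when $k\le1$. $\square$

### 3.3. Proof of Theorem 3(i) and (ii)

Let $Q=Q_t$ in Case I and $Q=Q_tQ_x$ in Case II. We first show that $Q\ell_a$ determines $a$ stably. In Lemmas 4–6, the functions $\lambda,\bar F,f$ without subscripts belong to the regular function $\alpha^\circ$, and distances to $H$ are in $L_2$.

**Lemma 4.** *There is a bounded linear map $\Gamma:L_2([0,1]\times\mathcal X)\to L_2(\mathcal X)$ that annihilates $H$, preserves continuity, and satisfies $\Gamma(h/\bar F)=h$ for $h\in L_2(\mathcal X)$. Moreover, $G\mapsto\Gamma(\lambda G)$ is compact on $L_2[0,1]$.*

*Proof.* Given a point of $\mathcal X$, take the box in Condition 2. The functions $1$ and $1/\bar F_\nu$ remain independent as $(\mathbf x,\mathbf x')$ ranges over a product neighborhood. On such a neighborhood there is thus a bounded continuous function $k(t;\mathbf x,\mathbf x')$ with
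$$\int k\,dt=0\qquad\text{and}\qquad\int k/\bar F_\nu\,dt=\mathrm{ind}(\nu=0).$$
Define $\Gamma y(\mathbf x)$ locally as the average over $\mathbf x'$ of $\int k\,\Delta y\,dt$. Combine finitely many local definitions by a continuous partition of unity.

Each vertex has a bounded density when $(\mathbf x,\mathbf x')$ is uniform on the neighborhood, so $\Gamma$ is bounded. It annihilates $a\in H$ because $\Delta a$ is constant in $t$. Continuity is preserved because $k$ is continuous, and $\Gamma(h/\bar F)=h$ by the choice of $k$. Finally, $G\mapsto\Gamma(\lambda G)$ is an integral operator with bounded kernel. $\square$

For $h\in L_2(\mathcal X)$ and $G\in L_2[0,1]$, put
$$y[h,G]=h/\bar F+\lambda G-RG,\qquad RG=\frac1{\bar F}\int_0^tG\,\partial_tf .$$
Since $f$ is Lipschitz, $R$ is compact. If $G$ is absolutely continuous, integration by parts gives
$$y[h,G]=\frac1{\bar F}\Big(\tilde h+\int_0^tfG'\Big),\qquad\tilde h=h+f(0|\cdot)G(0).\tag{3.6}$$

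**Lemma 5.** *In Case II, if $\int G=0$ and $y=y[h,G]$, then*
$$\|h\|+\|G\|\lesssim\mathrm{dist}(y,H)+\Big|\iint y\Big| .$$

*Proof.* Lemma 4 gives
$$\|h\|\lesssim\mathrm{dist}(y,H)+\|\Gamma(\lambda G)\|+\|RG\|.$$
Let $\Pi$ be the orthogonal projection of $L_2(\mathcal X)$ onto $V^\perp$. By Condition 3, $\phi_t=\Pi\lambda_t/\|\Pi\lambda_t\|^2$ is a Lipschitz function of $t$ with values in $L_2(\mathcal X)$. With $\bar y=\int y_t\,dt$,
$$G(t)=\langle\phi_t,y_t-\bar y\rangle+\langle\phi_t,\bar y-h/\bar F_t+(RG)_t\rangle.\tag{3.7}$$
The first term has $L_2$ norm $O(\mathrm{dist}(y,H))$, because $\Pi a_t$ is constant in $t$ for $a\in H$. Also $\|\bar y\|\lesssim\|h\|+\|\int\lambda_tG(t)\,dt\|+\|RG\|$. Consequently
$$\|h\|+\|G\|\lesssim\mathrm{dist}(y,H)+\|R_1G\|\tag{3.8}$$
for a compact operator $R_1$.

Suppose the lemma fails. Take a sequence with $\|h\|+\|G\|=1$ along which the right side in the lemma tends to zero, and pass to a subsequence along which $R_1G$ converges. Applying (3.8) to differences shows that the subsequence is Cauchy. Its limit $(h,G)\ne0$ has $\mathrm{dist}(y,H)=0$ and $\iint y=0$.

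For this limit the first term in (3.7) vanishes, so $G$ is absolutely continuous. Put $g=G'$. By (3.6), $\partial_ty=\lambda(y+g)$. As $\Pi y_t$ is constant, $g(t)=-\langle\phi_t,\lambda_ty_t\rangle$, which is continuous. Applying $\Gamma$ to (3.6) shows that $\tilde h$ is continuous.

Thus $u=y+g$ belongs to $H$ and satisfies $u-\int_0^t\lambda u=g+\tilde h$. By Condition 4, $u=0$. Then $g+\tilde h=0$, so $g$ and $y=-g$ are constant. Both are zero because $\iint y=0$. Hence $G=0$ and $h=0$, a contradiction. $\square$

We shall use the following interpolation inequality. If $a\in H$ and $\|a\|_{(p)}\lesssim1$, then
$$\|a\|_\infty\lesssim\|a\|^{2p/(2p+d)}.\tag{3.9}$$
Indeed, Taylor approximation of each ANOVA component on cubes of side $\tau\le1$ gives $\|a\|_\infty\lesssim\tau^p+\tau^{-d/2}\|a\|$, and we optimize over $\tau$.

**Lemma 6.** *There is a $\zeta>0$ with the following property. Let $a,b\in H^p(B)$ with $\|a-\alpha^\circ\|_{(p)}\le\zeta$, and put $u=b-a$ and $\omega=Q(\ell_b-\ell_a)$. In Case I, $\|u\|\lesssim\|\omega\|$. In Case II,*
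$$\|Q_xu\|\lesssim\|\omega\|\qquad\text{and}\qquad\|\omega\|_\infty\lesssim\|\omega\|^{2p/(2p+d)}.$$

*Proof.* Let $\sigma>0$ be a small number, fixed below. The set $H^p(B)$ is compact in the supremum norm. By Lemma 1 or Condition 4, $\|Q(\ell_b-\ell_{\alpha^\circ})\|$ is bounded away from zero when $\|b-\alpha^\circ\|_\infty\ge\sigma$. For small $\zeta\le\sigma$ the same is true of $\|\omega\|$, and the conclusions are then trivial. So assume that $\|u\|_\infty\le2\sigma$.

Consider Case II. Put $z=\Lambda_b-\Lambda_a$ and write $u-z=c(t)+h_1(\mathbf x)+\omega$. Divide the constant between $c$ and $h_1$ so that $y=z+h_1$ has integral zero. Then $u=c+y+\omega$, and $c,y,\omega$ are uniformly $O(\sigma)$. Since $u-c\in H$, we have $\mathrm{dist}(y,H)\le\|\omega\|$.

Let $g=e^c-1$, and let $G$ be its antiderivative with $\int G=0$. Then
$$\partial_ty=\lambda_a(e^u-1)=\lambda_ag+\lambda y+O(|\omega|+\sigma|y|).$$
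Multiply by $\bar F$, integrate, and integrate the term in $g$ by parts. The function $\bar F\lambda_a-f$ and its time derivative are $O(\sigma)$. With $h=y_0-\lambda_a(0|\cdot)G(0)$ we therefore get
$$\|y-y[h,G]\|\lesssim\|\omega\|+\sigma(\|y\|+\|G\|).$$
Lemma 5 and the boundedness of $(h,G)\mapsto y[h,G]$ now give
$$\|y\|+\|G\|\lesssim\|\omega\|+\sigma(\|y\|+\|G\|).$$
For small $\sigma$ it follows that $\|u-c\|+\|G\|\lesssim\|\omega\|$. This bounds $\|Q_xu\|$.

The functions $u-c$ and $G$ belong to $H$ and have bounded $p$-smooth norms, so (3.9) applies to them. Integration by parts gives
$$z=\int_0^t\lambda_ag+O(\|u-c\|_\infty)=O(\|G\|_\infty+\|u-c\|_\infty).$$
Since $\omega=Q(u-c-z)$, the bound on $\|\omega\|_\infty$ follows.

In Case I, take $c=g=G=0$ and omit the normalization of $y$. The same argument applies, with Lemma 5 replaced by the bound $\|h\|\lesssim\mathrm{dist}(h/\bar F,H)$ from Lemma 4. $\square$

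Now take $\zeta$ small enough that $\alpha\in H^p(B)$. Let $L(b)$ be a single term of the criterion defining $\hat\alpha$, and put $\omega_b=Q(\ell_b-\ell_\alpha)$.

In Case I, $L(b)-L(\alpha)$ is a log-likelihood ratio for $Y$ given $\mathbf X$. In Case II, condition on $\mathbf X_i$, $\mathbf X_j$ and the unordered pair $\{Y_i,Y_j\}$. By (2.1), the two ways of matching times with covariates have log odds $D_\alpha$, so $L(b)-L(\alpha)$ is again a log-likelihood ratio. The Lebesgue integral of $(D_b-D_\alpha)^2$ is $4\|\omega_b\|^2$.

All the densities involved are bounded away from zero and infinity. In both cases, therefore, $L(b)-L(\alpha)$ is bounded, and its mean and second moment are within constant factors of $\|\omega_b\|^2$.

A ball of $p$-smooth functions on $[0,1]^d$ has supremum-norm metric entropy $O(\varepsilon^{-d/p})$ at scale $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applying this to each ANOVA component gives $\log\#(G_n)\lesssim n\varepsilon_n^2$. By Bernstein's inequality and a union bound, the sample mean of $L(b)-L(\alpha)$ differs from its expectation by $O_P(1)(\varepsilon_n\|\omega_b\|+\varepsilon_n^2)$, uniformly over $b\in G_n$. Some $b\in G_n$ has $\|\omega_b\|\lesssim\varepsilon_n$. Hence
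$$\|Q(\ell_{\hat\alpha}-\ell_\alpha)\|=O_P(\varepsilon_n),\tag{3.10}$$
and Lemma 6 yields (i) and (ii). $\square$

### 3.4. Proof of Theorem 3(iii)

Put $u=\alpha-\hat\alpha$, $\bar u=\int u\,d\mathbf x$ and $\omega=Q(\ell_\alpha-\ell_{\hat\alpha})$. Condition on the first third of the sample. By (3.10), Lemma 6, (3.9) and the assumption $2p^2\ge2p+d$, we may assume, outside an event of arbitrarily small probability, that
$$\|\omega\|+\|Q_xu\|\lesssim J^{-p},\qquad\|\omega\|_\infty+\|Q_xu\|_\infty\lesssim J^{-1}.\tag{3.11}$$

The weighted density of the observations is
$$q/f_{\hat\alpha}=\gamma(t)\eta(\mathbf x)e^{\omega},$$
where $\gamma$ and $\eta$ are bounded away from zero and infinity and $\int\eta=1$. Its normalized $\mathbf x$-marginal $\mu$ satisfies
$$\mu/\eta=1+O\Big(\int|\omega|\,dt+\|\omega\|\Big)=1+O(J^{-1}).\tag{3.12}$$
Write $\langle\cdot,\cdot\rangle_\eta$ for the inner product of $L_2(\eta)$.

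*The functions $\psi_j$.* Put $N=K_n^{d-1}$. Since $(d-1)/p\le2(p-1)$, we have $N\lesssim J^{2p+d-3}\lesssim nJ^{-3}$. The space $V_n$ has dimension $O(N)$, and $\|v\|_\infty^2\lesssim N\|v\|^2$ for $v\in V_n$, as is seen from its orthogonal ANOVA components.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) states the following. A sum of independent positive semidefinite matrices of order $O(N)$, each of norm $O(N/n)$ and with total mean the identity, has an eigenvalue below $1/2$ with probability $O(Ne^{-\kappa n/N})$ for some $\kappa>0$. Thus the weighted Gram matrix of an orthonormal basis of $V_n$ is bounded below with probability tending to one.

Let $v_j$ be the $L_2(\mu)$ projection of $\lambda_{\hat\alpha}(t_j|\cdot)$ onto $V_n$. The normal equations evaluated at $v_j$ have mean zero and total variance $O(N/n)$. Therefore
$$\sum_j\|\hat v_j-v_j\|^2=O_P(JN/n)=O_P(J^{-2}).$$
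Condition on the second third of the sample, and assume that this sum is $O(J^{-2})$.

Put $\tilde\psi_j=\psi_j-\langle\psi_j,1\rangle_\eta$ and $\kappa_j(t)=\langle\tilde\psi_j,\lambda_{\hat\alpha}(t|\cdot)\rangle_\eta$. By (3.12), uniformly in $j$,
$$\|\psi_j\|\lesssim1,\qquad|\langle\tilde\psi_j,v\rangle_\eta|\lesssim\|v\|/J\ \ (v\in V_n),\qquad\kappa_j(t)\gtrsim1\ \ (t\in I_j).\tag{3.13}$$
For the last bound, observe that $\kappa_j(t)$ differs by $O(J^{-1})$ from the squared $L_2(\mu)$ distance between $\lambda_{\hat\alpha}(t_j|\cdot)$ and $V_n$. This distance is bounded away from zero by Condition 3 when $\zeta$ is small, because $\lambda_{\hat\alpha}=e^{-\bar u}\lambda_\alpha(1+O(J^{-1}))$.

*The regression on time.* By (3.11), the weighted regression function of $\psi_j(\mathbf X)$ on $Y$ is
$$R_j(t)=\frac{\langle\psi_j,e^{\omega_t}\rangle_\eta}{\langle1,e^{\omega_t}\rangle_\eta}=\text{const}+\langle\tilde\psi_j,\omega_t\rangle_\eta+O(\|\omega_t\|/J).$$
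Up to a function of $t$ and a function of $\mathbf x$, the function $\omega$ equals $Qu-(\Lambda_\alpha-\Lambda_{\hat\alpha})$. Now $(Qu)_t$ belongs to $V$ and has bounded $p$-smooth norm, so it lies within $O(K_n^{-p})=O(J^{-p-1})$ of $V_n$. It follows from (3.13) that
$$R_j(t)=\text{const}-\int_0^tA_j+r_j(t),\qquad A_j(t)=\langle\tilde\psi_j,(\lambda_\alpha-\lambda_{\hat\alpha})(t|\cdot)\rangle_\eta,$$
where
$$|r_j(t)|\lesssim J^{-1}\big(\|\omega_t\|+\|(Qu)_t\|+J^{-p}\big).$$
In particular, $\sum_j\int_{I_j}r_j^2\lesssim J^{-2p-2}$.

The functions $A_j$ have bounded $p$-smooth norms. So there are polynomials $P_j$ of degree $m+1$ such that, on $I_j$,
$$R_j-P_j=r_j+O(J^{-p-1})\qquad\text{and}\qquad P_j'=-A_j+O(J^{-p}).$$

Use the orthonormal Legendre basis on each $I_j$. The entries of the weighted Gram matrices have variance $O(J/n)$, and $J^2/n\to0$. By Chebyshev's inequality, all $J$ matrices are bounded below with probability tending to one. The normal equations evaluated at $P_j$ have mean $O(\|R_j-P_j\|_{L_2(I_j)})$ and variance $O(1/n)$. Hence
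$$\sum_j\int_{I_j}(\hat P_j-P_j)^2=O_P(J^{-2p-2}+J/n)=O_P(J^{-2p-2}),$$
where the last step uses $d^*\ge3$. Markov's inequality for derivatives of polynomials then gives
$$\sum_j\int_{I_j}(\hat P_j'+A_j)^2=O_P(J^{-2p}).\tag{3.14}$$

*Conclusion.* By the first equality in (3.12), the covariance under $\mu$ that $\hat\kappa_j(t)$ estimates differs from $\kappa_j(t)$ by $O(J^{-p})$. The sampling error has mean square $O(1/n)$. Thus $\sum_j\int_{I_j}(\hat\kappa_j-\kappa_j)^2=O_P(J^{-2p})$.

Since $\lambda_\alpha=\lambda_{\hat\alpha}e^{\bar u}e^{Q_xu}$, we also have
$$A_j(t)=(e^{\bar u(t)}-1)\kappa_j(t)+O(\|(Q_xu)_t\|).$$
The truncation of $\hat s$ and the lower bound in (3.13) give, on $I_j$,
$$|\log\hat s-\bar u|\lesssim|\hat P_j'+A_j|+|\hat\kappa_j-\kappa_j|+\|(Q_xu)_t\|.$$
Because $\tilde\alpha-\alpha=\log\hat s-\bar u-Q_xu$, it follows from (3.11) and (3.14) that $\|\tilde\alpha-\alpha\|=O_P(J^{-p})$. $\square$

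### 3.5. Proof of Theorem 4

We use two standard results (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

- For $N\ge8$, the cube $\{0,1\}^N$ contains the origin and at least $2^{N/8}$ other points, any two of these points differing in at least $N/8$ coordinates.
- Suppose that $L+1\ge3$ parameter values are pairwise at distance at least $2\varepsilon$, and that the Kullback–Leibler divergences of the corresponding sample distributions from the first are at most $(\log L)/16$. Then every estimate errs by at least $\varepsilon$, under one of these distributions, with probability bounded below by a positive constant.

Take $f_{\mathbf X}$ uniform. Let $\phi$ be a nonzero smooth function supported in $(0,1)$ with integral zero, and let $\sigma>0$ be small.

First choose $s\in\mathcal S$ with $\#(s)=d$ and $s\ne\{0\}$. Hold the censoring law fixed, and let $J=\lceil n^{1/(2p+d)}\rceil$. Divide the cube of the variables in $s$ into $J^d$ equal cells. On the cells selected by a binary vector, add to $\alpha^\circ$ a rescaled tensor product of copies of $\phi$, multiplied by $\sigma J^{-p}$.

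These perturbations have $p$-smooth norm $O(\sigma)$ and are unchanged by $Q_x$. They change $\log q$ by $O(\sigma J^{-p})$, so the divergences are $O(n\sigma^2J^{-2p})=O(\sigma^2J^d)$. The separation is of order $\sigma J^{-p}$. This gives the lower bound $n^{-p/(2p+d)}$ for both $\alpha$ and $Q_x\alpha$, in both cases.

It remains to obtain the lower bound $n^{-p/(2p+3)}$ in Case II. Let $J=\lceil n^{1/(2p+3)}\rceil$. For a binary vector $(e_j)$, put
$$\varphi(t)=\sigma J^{-p}\sum_{j=1}^Je_j\phi(Jt-j+1),\qquad\alpha=\alpha^\circ+\log(1+\varphi),\qquad\bar F_C(t)=\frac{e^{-t}}{1+\varphi(t)} .$$
Since $p\ge1$, we have $|\varphi'|\lesssim\sigma$. For small $\sigma$, therefore, $\bar F_C$ decreases from $1$ to $e^{-1}$, and the distribution belongs to $\mathcal P(\alpha^\circ,\zeta)$.

The factors $1+\varphi$ cancel in (2.1). Apart from a constant, $\log q$ changes only by $-\int_0^t\lambda_{\alpha^\circ}\varphi$. As $\lambda_{\alpha^\circ}$ is Lipschitz and $\phi$ has integral zero, each complete cell contributes $O(\sigma J^{-p-2})$ to this integral. The incomplete cell contributes $O(\sigma J^{-p-1})$.

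The divergences are thus $O(n\sigma^2J^{-2p-2})=O(\sigma^2J)$, while the log-hazards are separated by a distance of order $\sigma J^{-p}$. This completes the proof. $\square$

## References

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* **100**, 269–276.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.* **49**, 403–409.

Finkelstein, D. M., Moore, D. F. and Schoenfeld, D. A. (1993). A proportional hazards model for truncated AIDS data. *Biometrics* **49**, 731–740.

Huang, J. Z., Kooperberg, C., Stone, C. J. and Truong, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.* **28**, 961–999.

Huang, J. Z. and Stone, C. J. (1998). The $L_2$ rate of convergence for event history regression with time-dependent covariates. *Scand. J. Statist.* **25**, 603–620.

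Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27**, 217–238.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* **73**, 167–170.

Kooperberg, C., Stone, C. J. and Truong, Y. K. (1995). The $L_2$ rate of convergence for hazard regression. *Scand. J. Statist.* **22**, 143–157. Also Technical Report No. 390, Department of Statistics, University of California, Berkeley.

Lagakos, S. W., Barraj, L. M. and De Gruttola, V. (1988). Nonparametric analysis of truncated survival data, with application to AIDS. *Biometrika* **75**, 515–523.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. Roy. Statist. Soc. Ser. B* **62**, 773–786.

Rennert, L. and Xie, S. X. (2018). Cox regression model under dependent truncation. arXiv:1803.09830.

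Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* **56**, 931–954.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vakulenko-Lagun, B., Mandel, M. and Betensky, R. A. (2020). Inverse probability weighting methods for Cox regression with right-truncated data. *Biometrics* **76**, 484–495.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
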